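\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\newcommand{\N}{\mathbb N}
\newcommand{\F}{\mathcal F}
\newcommand{\calS}{\mathcal S}
\newcommand{\E}{\mathbf E}
\newcommand{\prob}{\mathbf P}
\newcommand{\One}{\mathbf 1}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{Random Stopping with Many Sources:\\ Kuhn's Theorem up to Discarded Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a decision maker chooses which of countably many sources to observe, randomized, behavior, and mixed stopping are not equivalent.
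We ask when a randomized stopping set can be generated exactly by observing sources one at a time and discarding some of them, with a bound on the tail of the number of observations that depends neither on the number of sources nor on their signal spaces.
We prove that a bound on the tail of the size of the set guarantees this if and only if it decays faster than every power.
An exponential tail gives a power tail, and a set of size at most $k$ needs at most $k3^k$ observations in expectation.
The results hold state by state if the hypotheses do, and on average if the sources are independent.
\end{abstract}

\section{Introduction}

In an optimal stopping problem information arrives in a fixed order, and the only decision is when to stop.
This decision can be randomized in three ways.
One can specify the probability of stopping at each time (a randomized stopping time), toss a coin at each time (a behavior stopping time), or draw a stopping time at the outset (a mixed stopping time).
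Solan, Tsirelson, and Vieille (2012) proved that the three notions are equivalent in discrete time, a version of the theorem of Kuhn (1953), and Shmaya and Solan (2014) treated continuous time.
The equivalence is useful because the first notion is defined by linear constraints, while the other two tell the decision maker what to do.

In search, in sequential design, and in bandit problems the decision maker also chooses what to observe, and so stops at a finite \emph{set} of sources.
The linear notion still makes sense: the probability of stopping at a set should depend only on the signals of the sources in that set.
It has been studied under several names, among them randomized stopping points (Dalang (1988)), data missing at random (Rubin (1976)), local sets (Schramm and Sheffield (2013)), and the fractional partitions into subcubes that define the partition bound (Jain and Klauck (2010)).

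For two independent streams of observations the equivalence survives; see Krengel and Sucheston (1981), Mandelbaum and Vanderbei (1981), and Dalang (1988).
In general it fails.
Robins and Gill (1997) and Schramm and Sheffield (2013) noted that no sequential rule need produce a given randomized stopping set, and K\"ohler-Schindler and Steif (2024) give one that is not a mixture of stopping sets.
For a nonrandomized stopping set the failure is mild.
If its size is at most $k$, it can be found by making $k^2$ observations and discarding the superfluous ones (the argument goes back to Blum and Impagliazzo (1987); see Jain, Lee, and Vishnoi (2014)).
Khezeli (2026) compares stopping sets with sequential exploration for Poisson processes.

A randomized stopping set, too, can be produced by discarding observations, in two elementary ways.
One can observe the sources in a fixed order and apply the theorem for stopping times; the cost then depends on the number of sources.
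Or, if the size is at most $k$ and each source has $q$ signals, one can use rejection sampling, at an expected cost of at most $kq^k$.
We know of no earlier bound that is free of both the number of sources and the number of signals, even for sets of bounded size.

In this paper we prove such a bound and determine exactly which tail conditions imply one.
Suppose that in every state the set has size at least $n$ with probability at most $\tau(n)$.
Our main result is that the tail of the number of observations can be bounded in terms of $\tau$ alone if and only if $\tau$ decays faster than every power.
The answer is the same for behavior and for mixed stopping sets.
We also give explicit bounds when $\tau$ decays exponentially; we do not claim that their exponents are optimal.

The paper is organized as follows.
Section \ref{sec:select} contains a sampling rule that does not involve sources.
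In Section \ref{sec:model} we define the three types of random stopping sets and state the main result, which is proven in Section \ref{sec:proof}.
Exponential tails are treated in Section \ref{sec:exp}.
In Section \ref{sec:problems} we pass to independent sources, for which all hypotheses are needed only on average, and we compare the values of stopping problems under the three notions.

\section{Selecting a Term of an Independent Sequence}\label{sec:select}

Throughout, $\N=\{1,2,\dots\}$ and $x^+=\max\{x,0\}$.
Let $\rho$ and $\pi$ be probability distributions on a countable set, with $\rho$ absolutely continuous w.r.t.\ $\pi$.
Let $Z_1,Z_2,\dots$ be independent with distribution $\pi$, and set $W_t=\rho(Z_t)/\pi(Z_t)$.
We wish to select a term that has distribution $\rho$, seeing only the numbers $W_t$ and knowing neither their distribution nor a bound on them.
Let $U$ be uniform on $(0,1)$ and independent of the sequence, and set
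\begin{equation}\label{eq:T}
T=\min\{t\in\N\colon W_1+\dots+W_t\ge t-1+U\}.
\end{equation}
This rule is a variant of the extra head schemes of Liggett (2002) and Holroyd and Peres (2005); see also Last, M\"orters, and Thorisson (2014).
We prove the version that we need.

\begin{proposition}\label{prop:select}
The time $T$ is finite a.s., $Z_T$ has distribution $\rho$, and
\begin{equation}\label{eq:Ttail}
\prob(T>n)\le\sum_z\bigl(\rho(z)-C\pi(z)\bigr)^++2\sqrt{C/n},\qquad\forall n\in\N,\ C\ge1.
\end{equation}
\end{proposition}

\begin{proof}
Consider a stack of fluid, initially empty.
At time $t$ one unit is put on top, and then the amount $W_t$ is removed from the top (everything is removed if there is less).
Then $T$ is the time at which the point at depth $U$ in the first unit is removed.

Let $m(i,t)$ be the amount of the $i$th unit that is removed at time $t$.
It is a function of $(W_i,\dots,W_t)$, and this function depends on $i$ and $t$ only through $t-i$.
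Therefore
\begin{align*}
\prob(T\le n,\,Z_T=z)&=\sum_{t=1}^n\E\bigl[m(1,t)\One_{\{Z_t=z\}}\bigr]
=\sum_{i=1}^n\E\bigl[m(i,n)\One_{\{Z_n=z\}}\bigr]\\
&\le\E\bigl[W_n\One_{\{Z_n=z\}}\bigr]=\rho(z).
\end{align*}
For the same reason the height $H_n$ of the stack after time $n$ satisfies
$\E[H_n]=\sum_{t=1}^n\prob(T>t)\ge n\prob(T>n)$.
Since $H_t=(H_{t-1}+1-W_t)^+$,
\[
H_n=\max_{0\le j\le n}\ \sum_{t=j+1}^n(1-W_t).
\]
Let $\delta=\E[(W_1-C)^+]$, which is the sum in \eqref{eq:Ttail}.
Then $1-W_t\le1-\min\{W_t,C\}=\delta+\xi_t$, where the $\xi_t$ are independent, with mean $0$ and variance at most $C$.
Doob's inequality gives $\E[H_n]\le n\delta+2\sqrt{Cn}$, and \eqref{eq:Ttail} follows.
Letting $n\to\infty$ and then $C\to\infty$ shows that $T$ is finite a.s.
The distribution of $Z_T$ is thus a probability distribution bounded by $\rho$, so it equals $\rho$.
\end{proof}

\section{Random Stopping Sets}\label{sec:model}

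A \emph{system of sources} consists of a finite or countable set $I$ and, for each source $i\in I$, a nonempty measurable space $\Om_i$ of signals.
The set of states is $\Om=\prod_{i\in I}\Om_i$.
Let $\calS$ be the collection of finite subsets of $I$, and for $S\in\calS$ let $\F_S$ be the $\sigma$-algebra generated by $\om_S=(\om_i)_{i\in S}$.
A family of functions $(X_S)_{S\in\calS}$ is \emph{adapted} if each $X_S$ is $\F_S$-measurable.
No probability measure on $\Om$ is fixed for now.

A \emph{stopping set} is a function $\sigma\colon\Om\to\calS\cup\{\infty\}$ such that $\{\sigma=S\}\in\F_S$ for every $S\in\calS$.
The value $\infty$ means that observation never ends.

\subsection{Randomized Stopping Sets}

\begin{definition}
A \emph{randomized stopping set} is a nonnegative adapted family $\rho=(\rho_S)_{S\in\calS}$ such that $\sum_S\rho_S(\om)=1$ for every $\om\in\Om$.
\end{definition}

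Here $\rho_S(\om)$ is the probability of stopping at $S$ in the state $\om$.
For each of the three types we call these probabilities the \emph{densities}.

\subsection{Behavior Stopping Sets}

\begin{definition}
A \emph{behavior stopping set} is a family $\beta=(\beta_{S,i})_{S\in\calS,\,i\notin S}$ of nonnegative functions such that $\beta_{S,i}$ is $\F_S$-measurable and $\sum_{i\notin S}\beta_{S,i}\le1$.
\end{definition}

Having observed the sources in $S$, the decision maker observes source $i$ with probability $\beta_{S,i}$, and stops with the remaining probability.
The probabilities $v_S$ of passing through $S$ and the densities $\pi_S$ are given by $v_\emptyset=1$ and
\begin{equation}\label{eq:beh}
v_S=\sum_{i\in S}v_{S\setminus\{i\}}\,\beta_{S\setminus\{i\},i}\quad(S\ne\emptyset),\qquad
\pi_S=v_S\Bigl(1-\sum_{i\notin S}\beta_{S,i}\Bigr).
\end{equation}

\subsection{Mixed Stopping Sets}

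\begin{definition}
A \emph{mixed stopping set} is a measurable function $\mu\colon[0,1]\times\Om\to\calS\cup\{\infty\}$ all of whose sections $\mu(r,\cdot)$ are stopping sets.
\end{definition}

Its densities are $\pi_S(\om)=\int_0^1\One_{\{\mu(r,\om)=S\}}\,\mathrm dr$.
They are adapted, because $\pi_S$ is measurable and depends only on $\om_S$.
Every behavior stopping set has the same densities as some mixed stopping set, since all its lotteries can be performed with one uniform variable $r$.
A behavior or mixed stopping set is \emph{finite} if its densities sum to $1$ in every state, in which case they form a randomized stopping set.

\subsection{Equivalence up to Discarded Observations}

The following well-known example shows that one cannot go back from randomized to behavior stopping sets.

\begin{example}
Let $\Om=\{0,1\}^3$.
Set $\sigma=\{1,2\}$ if $(\om_1,\om_2)=(0,1)$, $\sigma=\{2,3\}$ if $(\om_2,\om_3)=(0,1)$, $\sigma=\{1,3\}$ if $(\om_3,\om_1)=(0,1)$, and $\sigma=\{1,2,3\}$ in the two remaining states.
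Each source is missing from $\sigma$ in some state, so no source can be observed first.
\end{example}

We therefore allow the decision maker to retain only a part of what has been observed.

\begin{definition}
A finite behavior or mixed stopping set with densities $\pi$ \emph{generates} the randomized stopping set $\rho$ if there are nonnegative $\F_Q$-measurable functions $\chi_{Q,S}$, $S\subseteq Q\in\calS$, such that $\sum_{S\subseteq Q}\chi_{Q,S}=1$ and
\[
\rho_S(\om)=\sum_{Q\supseteq S}\pi_Q(\om)\chi_{Q,S}(\om),\qquad\forall S\in\calS,\ \om\in\Om.
\]
\end{definition}

The equality is exact and holds in each state.
It therefore holds under every prior, and also when an opponent chooses the state.

A \emph{tail bound} is a nonincreasing function $\tau\colon\N\to[0,1]$ that tends to $0$.
A random stopping set of any type, with densities $\pi$, \emph{has tail} $\tau$ if
\[
\sum_{|S|<n}\pi_S(\om)\ge1-\tau(n),\qquad\forall n\in\N,\ \om\in\Om.
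\]
In our main result the randomized stopping sets range over all systems of sources, so that $\delta$ and $\tau'$ depend on $\tau$ only.

\begin{theorem}\label{th:main}
The following four conditions on a tail bound $\tau$ are equivalent.
\begin{enumerate}
\item[(a)] $\lim_{n\to\infty}n^a\tau(n)=0$ for every $a\in\N$.
\item[(b)] There is a function $\delta$ with $\lim_{C\to\infty}\delta(C)=0$ and the following property.
For every randomized stopping set $\rho$ with tail $\tau$ there is a finite behavior stopping set, of expected size at most $2$ in every state, whose densities $\pi$ satisfy
\[
\sum_S\bigl(\rho_S(\om)-C\pi_S(\om)\bigr)^+\le\delta(C),\qquad\forall C\ge1,\ \om\in\Om.
\]
\item[(c)] There is a tail bound $\tau'$ such that every randomized stopping set with tail $\tau$ is generated by a behavior stopping set with tail $\tau'$.
\item[(d)] There is a tail bound $\tau'$ such that every randomized stopping set with tail $\tau$ is generated by a mixed stopping set with tail $\tau'$.
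\end{enumerate}
\end{theorem}

Condition (b) involves no discarding.
It says that $\rho$ is absolutely continuous w.r.t.\ a behavior stopping set, with a modulus that depends only on $\tau$.

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

It is convenient to let the decision maker remember past lotteries.
A \emph{procedure} draws a point $r$ from a fixed probability space and then observes sources one at a time.
Each decision (which new source to observe, or to stop and which observed sources to retain) is a measurable function of $r$ and of the signals seen so far.
The next lemma is Kuhn's argument.

\begin{lemma}\label{lem:proc}
For every procedure there are a behavior stopping set, with densities $\pi$, and functions $\chi_{Q,S}$ as above with the following property.
In every state in which the procedure stops a.s., it observes $Q$ and retains $S$ with probability $\pi_Q\chi_{Q,S}$.
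\end{lemma}

\begin{proof}
Let $v_Q$ be the probability that the set of observed sources equals $Q$ at some moment.
Let $v_{Q,i}$ be the probability that this happens and $i$ is observed next, and $p_{Q,S}$ the probability that this happens and the procedure then stops and retains $S$.
These functions are $\F_Q$-measurable.
Set $\beta_{Q,i}=v_{Q,i}/v_Q$ and $\chi_{Q,S}=p_{Q,S}/\sum_{S'}p_{Q,S'}$, with any admissible values where a denominator vanishes.
Then $(v_Q)$ solves the recursion \eqref{eq:beh}, and in a state in which the procedure stops a.s.\ we have $\pi_Q=v_Q-\sum_iv_{Q,i}=\sum_Sp_{Q,S}$.
\end{proof}

Let $\rho$ be a randomized stopping set, and fix a reference state $y\in\Om$.
For $L\subseteq I$ let $\om^L$ be the state that agrees with $\om$ on $L$ and with $y$ outside $L$.
A decision maker who has observed $L$ knows $\om^L$.
For $S,J\in\calS$ define the $\F_J$-measurable function
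\[
\Delta(S,J)=\sum_{L\subseteq J}(-1)^{|J\setminus L|}\rho_S(\om^L).
\]

\begin{lemma}\label{lem:delta}
$\Delta(S,J)=0$ unless $J\subseteq S$. Moreover,
\begin{equation}\label{eq:sums}
\sum_{J\subseteq S}\Delta(S,J)=\rho_S(\om),\qquad
\sum_{S\supseteq J}\Delta(S,J)=\One_{\{J=\emptyset\}}.
\end{equation}
\end{lemma}

\begin{proof}
If $i\in J\setminus S$, the terms of $L$ and $L\cup\{i\}$ cancel for every $L\subseteq J\setminus\{i\}$.
By M\"obius inversion the first sum in \eqref{eq:sums} is $\rho_S(\om^S)=\rho_S(\om)$.
The second may be taken over all $S\in\calS$.
Since $\sum_S\rho_S(\om^L)=1$, it equals $\sum_{L\subseteq J}(-1)^{|J\setminus L|}$.
\end{proof}

\begin{lemma}\label{lem:hybrid}
For every nonnegative function $g$, all $x,z\ge0$ with $x+z>0$, and every $\om\in\Om$,
\[
\sum_Sg(|S|)\sum_{L\subseteq S}x^{|L|}z^{|S\setminus L|}\rho_S(\om^L)
\le\sup_{\om'\in\Om}\sum_Sg(|S|)(x+z)^{|S|}\rho_S(\om').
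\]
\end{lemma}

\begin{proof}
Let $R\subseteq I$ contain each source independently with probability $x/(x+z)$.
Since $\rho_S(\om^R)=\rho_S(\om^{R\cap S})$, the left-hand side is the expectation of $\sum_Sg(|S|)(x+z)^{|S|}\rho_S(\om^R)$.
\end{proof}

We now come to the main step.

\begin{lemma}\label{lem:ab}
Condition (a) implies Condition (b).
\end{lemma}

\begin{proof}
Let $\rho$ have tail $\tau$, and set $h(J)=\sum_{S\supseteq J}\rho_S(\om^J)$.
Then $\rho_J(\om)\le h(J)$.
In the second identity of \eqref{eq:sums}, $h(J)$ is the contribution of $L=J$.
Hence
\begin{equation}\label{eq:key}
h(J)\le\sum_{L\subsetneq J}\ \sum_{S\supseteq J}\rho_S(\om^L),\qquad\forall J\ne\emptyset.
\end{equation}
Each term on the right is known after observing a proper subset of $J$.

This suggests the following procedure, which runs in rounds and discards nothing.
Let $L$ be the set observed so far; initially $L=\emptyset$.
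Draw $d\in\{0,1,2,\dots\}$ with probability $2^{-d-1}$, and stop if $d=0$ or $h(L)=0$.
Otherwise draw a set $S\supseteq L$ with probability $\rho_S(\om^L)/h(L)$.
If $|S\setminus L|<d$, stop.
If not, observe a uniformly chosen $d$-element subset of $S\setminus L$ and begin a new round.

Each round is the last with probability at least $1/2$, and $d$ has mean $1$.
Thus the procedure stops a.s.\ and makes at most $2$ observations in expectation.
By Lemma \ref{lem:proc} its stopping probabilities $\pi_J$ are the densities of a finite behavior stopping set.
Let $u(J)$ be the probability that some round begins with the set $J$, so that $\pi_J\ge u(J)/2$.
Define
\[
D_j(C)=\sum_{|J|=j}\bigl(h(J)-Cu(J)\bigr)^+.
\]
We claim that for all $j,n\in\N$ and $C\ge1$,
\begin{equation}\label{eq:rec}
D_j\bigl((4n)^jC\bigr)\le n^j\sum_{l<j}D_l(C)+3\sum_{m>n}m^j\tau(m).
\end{equation}

Let $L\subsetneq J\subseteq S$, with $|J|=j$ and $|S|\le n$.
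If $h(L)>0$, a round that begins with $L$ draws $S$ and leads to $J$ with probability at least
$2^{-j-1}n^{-j}\rho_S(\om^L)/h(L)\ge(4n)^{-j}\rho_S(\om^L)/h(L)$.
Set $\theta(L)=\min\{1,Cu(L)/h(L)\}$, and $\theta(L)=1$ if $h(L)=0$.
Then
\[
(4n)^jCu(J)\ge\sum_{L\subsetneq J}\theta(L)\sum_{S\supseteq J,\,|S|\le n}\rho_S(\om^L).
\]
Subtracting this from \eqref{eq:key}, we see that $\bigl(h(J)-(4n)^jCu(J)\bigr)^+$ is at most
\[
\sum_{L\subsetneq J}(1-\theta(L))\sum_{S\supseteq J,\,|S|\le n}\rho_S(\om^L)
\ +\ \sum_{L\subsetneq J}\ \sum_{S\supseteq J,\,|S|>n}\rho_S(\om^L).
\]
Sum over all $J$ of size $j$.
A given pair $L\subseteq S$ occurs for at most $|S|^{j-|L|}$ sets $J$.
The first terms therefore contribute at most
\[
n^j\sum_{|L|<j}(1-\theta(L))h(L)=n^j\sum_{l<j}D_l(C).
\]
The second terms contribute at most
\[
\sum_{m>n}m^j\sum_{|S|=m}\ \sum_{L\subseteq S}m^{-|L|}\rho_S(\om^L)
\le\sum_{m>n}m^j(1+1/m)^m\tau(m),
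\]
by Lemma \ref{lem:hybrid} with $g=\One_{\{m\}}$, $x=1/m$, and $z=1$.
This proves \eqref{eq:rec}.

Let $\overline D_j(C)$ be the supremum of $D_j(C)$ over all systems of sources, all $\rho$ with tail $\tau$, and all $\om$ and $y$.
It is nonincreasing in $C$ and satisfies \eqref{eq:rec}.
Since $h(\emptyset)=u(\emptyset)=1$, we have $\overline D_0(C)=0$ for $C\ge1$.
Suppose that $\overline D_l(C)\to0$ as $C\to\infty$ for all $l<j$.
Then $\lim_{C\to\infty}\overline D_j(C)\le3\sum_{m>n}m^j\tau(m)$ for every $n$, so by (a) this limit is $0$.
By induction it is $0$ for every $j$.
Finally, for every $k\in\N$,
\[
\sum_J(\rho_J-2C\pi_J)^+\le\tau(k)+\sum_{j<k}\overline D_j(C).
\]
Choosing first $k$ and then $C$ large makes the right-hand side arbitrarily small.
\end{proof}

\begin{lemma}
Condition (b) implies Condition (c).
\end{lemma}

\begin{proof}
Fix a state $\om$.
By (b), $\rho(\om)$ is absolutely continuous w.r.t.\ $\pi(\om)$.
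Run the behavior stopping set of (b) repeatedly, each run with fresh lotteries and ignoring the previous runs.
The resulting sets $Z_1,Z_2,\dots$ are independent with distribution $\pi(\om)$.
Because $\rho$ and $\pi$ are both adapted, $W_t=\rho_{Z_t}(\om)/\pi_{Z_t}(\om)$ is known at the end of run $t$.
Stop after run $T$, given by \eqref{eq:T}, and retain $Z_T$.

By Proposition \ref{prop:select} the retained set has distribution $\rho(\om)$.
The first $n$ runs make at most $2n$ observations in expectation.
Hence the probability of making $N$ or more observations is at most
\[
\tau'(N)=\min\Bigl\{1,\ \inf_{C\ge1,\,n\in\N}\bigl(\delta(C)+2\sqrt{C/n}+2n/N\bigr)\Bigr\}.
\]
This is a tail bound, and Lemma \ref{lem:proc} completes the proof.
\end{proof}

Condition (c) implies Condition (d), since every behavior stopping set has the densities of a mixed one.
To show that (d) implies (a) we use the following construction.

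\begin{proposition}\label{prop:example}
Let $a\in\N$ and $k=2a+3$.
For every sufficiently large $n$ there are a system of $n$ sources with finite signal spaces, a $\{0,1\}$-valued adapted family $(X_S)$ that is nondecreasing in $S$, and a randomized stopping set $\rho^*$, with the following properties.
\begin{enumerate}
\item[(i)] In every state, with probability at least $1-n^{-a}$, $\rho^*$ stops at a set $S$ with $|S|=k$ and $X_S=1$. Otherwise it stops at $I$.
\item[(ii)] If $P$ is the uniform distribution on $\Om$, then every stopping set $\sigma$ satisfies
$P(|\sigma|\le\ell,\ X_\sigma=1)\le\ell^{2k}/n$ for every $\ell\in\N$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let the signals be residues modulo $n$.
Choose a residue $e_S$ for each $k$-element set $S$, independently and uniformly.
Call $S$ \emph{successful} at $\om$ if $\sum_{i\in S}\om_i=e_S$, and let $X_Q=1$ if and only if $Q$ contains a successful set.

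For fixed $\om$ the number of successful sets is binomial, with mean $m=\binom nk/n$.
Let $\ep=n^{-a}/2$.
By Chernoff's inequality this number differs from $m$ by more than $\ep m$ with probability at most $2\exp(-\ep^2m/3)$.
Here $\ep^2m$ is of order $n^2$, while there are only $n^n$ states.
For large $n$ we can therefore fix $(e_S)$ so that in every state the number lies between $(1-\ep)m$ and $(1+\ep)m$.
Let $\rho^*$ give probability $1/((1+\ep)m)$ to each successful set, and the remaining probability, which lies in $[0,2\ep]$, to $I$.
This family is adapted and satisfies (i).

For (ii) we use the argument of Blum and Impagliazzo (1987).
Call $(S,x_S)$ a \emph{cell} if $|S|\le\ell$ and $\sigma=S$ whenever $\om_S=x_S$.
Two distinct cells prescribe different signals to some common source, since otherwise one state would agree with both.
Repeat the following $\ell$ times: choose a cell that agrees with all signals seen so far, if there is one, and observe its sources.
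Suppose that $|\sigma(\om)|\le\ell$.
In each round the chosen cell is either the cell of $\om$, or conflicts with it at a source of $\sigma(\om)$ that has not yet been observed.
Thus at the end all of $\sigma(\om)$ has been observed.

This procedure makes at most $\ell^2$ observations.
The $t$th completes $\binom{t-1}{k-1}$ sets of size $k$, and under $P$ each of them is successful with probability $1/n$ given the earlier observations.
Hence a successful set is observed with probability at most $\binom{\ell^2}{k}/n\le\ell^{2k}/n$.
\end{proof}

\begin{lemma}
Condition (d) implies Condition (a).
\end{lemma}

\begin{proof}
If (a) fails, there is $a\in\N$ such that $\tau(n)\ge n^{-a}$ for infinitely many $n$.
In particular $\tau$ is positive.
For such $n$, large enough, apply Proposition \ref{prop:example}, and let $\rho$ follow $\rho^*$ with probability $\tau(k)$ and stop at $\emptyset$ otherwise.
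Its size is positive with probability $\tau(k)$, exceeds $k$ with probability at most $n^{-a}\le\tau(n)$, and never exceeds $n$.
So $\rho$ has tail $\tau$.

Suppose that a mixed stopping set $\mu$ with tail $\tau'$ generates $\rho$.
Since $X$ is nondecreasing, $X_\mu=1$ with probability at least $\tau(k)(1-n^{-a})$.
Applying (ii) to each section of $\mu$, we obtain
\[
\tau(k)(1-n^{-a})\le\tau'(\ell)+\ell^{2k}/n,\qquad\forall\ell\in\N.
\]
Letting $n\to\infty$ and then $\ell\to\infty$ gives $\tau(k)=0$, a contradiction.
\end{proof}

This completes the proof of Theorem \ref{th:main}.

\section{Exponential Tails}\label{sec:exp}

When the size has an exponential moment, a different procedure gives explicit bounds.

\begin{theorem}\label{th:three}
Let $\rho$ be a randomized stopping set such that $\sum_S|S|\,3^{|S|}\rho_S\le M$ in every state.
Then $\rho$ is generated by a behavior stopping set whose expected size is at most $M$ in every state.
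In particular, if $\rho_S=0$ for $|S|>k$, the expected size is at most $k3^k$.
\end{theorem}

\begin{theorem}\label{th:exp}
For every $b>1$ there are $A,\alpha>0$ with the following property.
If $\rho$ is a randomized stopping set such that $\sum_Sb^{|S|}\rho_S\le M$ in every state, then $\rho$ is generated by a behavior stopping set with tail $\tau'(n)=\min\{1,AMn^{-\alpha}\}$.
\end{theorem}

The idea is to read \eqref{eq:sums} as the conservation law of a flow, and to follow the flow at random.
This is a probabilistic form of the involution principle of Garsia and Milne (1981).

Consider a countable set of vertices with an origin $o$, flows $F(x,x')\ge0$, and absorbed amounts $q(x)\ge0$, such that $\sum_xq(x)=1$ and
\[
\Theta(x):=\One_{\{x=o\}}+\sum_{x'}F(x',x)=q(x)+\sum_{x'}F(x,x')<\infty,\qquad\forall x.
\]
The \emph{walk along the flow} starts at $o$.
At $x$ it stops with probability $q(x)/\Theta(x)$ and moves to $x'$ with probability $F(x,x')/\Theta(x)$.
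Vertices with $\Theta(x)=0$ are never reached, and we delete them.

\begin{lemma}\label{lem:flow}
The expected number of moves from $x$ to $x'$ is at most $F(x,x')$.
If the walk stops a.s., then it stops at $x$ with probability $q(x)$.
\end{lemma}

\begin{proof}
Let $G_n(x)$ be the expected number of visits to $x$ among the first $n$ positions of the walk.
Then $G_0=0$ and $G_{n+1}(x)=\One_{\{x=o\}}+\sum_{x'}G_n(x')F(x',x)/\Theta(x')$.
By induction $G_n\le\Theta$.
This gives the first claim, and shows that the walk stops at $x$ with probability at most $q(x)$.
Since $\sum_xq(x)=1$, the second claim follows.
\end{proof}

Below, a negative flow stands for a positive flow in the opposite direction.
We will use the following estimate, valid for $t>0$ and $g\ge0$:
\begin{equation}\label{eq:mass}
\sum_Sg(|S|)\sum_{J\subseteq S}t^{|J|}|\Delta(S,J)|\le\sup_{\om'}\sum_Sg(|S|)(1+2t)^{|S|}\rho_S(\om').
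\end{equation}
Indeed, the inner sum on the left is at most $\sum_{L\subseteq S}t^{|L|}(1+t)^{|S\setminus L|}\rho_S(\om^L)$, and Lemma \ref{lem:hybrid} applies.

\bigskip

\begin{proof}[Proof of Theorem \ref{th:three}]
Fix $\om$.
Take two copies of $\calS$, whose elements we call left and right vertices.
The origin is the left vertex $\emptyset$.
Send the flow $\Delta(S,J)$ from the left vertex $J$ to the right vertex $S$, and let the right vertex $S$ absorb $\rho_S(\om)$.
The flow is conserved by \eqref{eq:sums}.
By \eqref{eq:mass} with $t=1$,
\[
\sum_{S,J}|S|\,|\Delta(S,J)|\le M,\qquad\sum_{S,J}|\Delta(S,J)|\le M+1.
\]
By the second inequality and Lemma \ref{lem:flow} the walk stops a.s., and so it stops at $S$ with probability $\rho_S(\om)$.

The walk can be carried out without knowing $\om$.
Its transition probabilities at a vertex $J$ or $S$ depend only on $\om_J$ or $\om_S$.
On moving to a right vertex $S$ the decision maker observes $S$.
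From there the walk can move only to left vertices $J\subseteq S$, for which $\om_J$ is then known.
By the first inequality the expected number of observations is at most $M$.
Retain the set at which the walk stops, and apply Lemma \ref{lem:proc}.
\end{proof}

For $b<3$ this flow may have infinite total mass, and we split it into layers by analytic continuation.

\bigskip

\begin{proof}[Proof of Theorem \ref{th:exp}]
We may assume that $b\le3$.
Fix $\om$ and consider the polynomials
\[
f_S(z)=\sum_{J\subseteq S}z^{|J|}\Delta(S,J)=\sum_{L\subseteq S}z^{|L|}(1-z)^{|S\setminus L|}\rho_S(\om^L).
\]
We have $f_S(1)=\rho_S(\om)$.
By Lemma \ref{lem:hybrid}, $\sum_S|f_S(z)|\le M$ on the ellipse $\mathcal E=\{z\in\mathbb C\colon|z|+|1-z|<b\}$.
Let $\varphi$ be the conformal map of the unit disc onto $\mathcal E$ with $\varphi(0)=0$ and $\varphi'(0)>0$.
By symmetry its Taylor coefficients are real, and $\varphi(s)=1$ for some $s\in(0,1)$.

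For $m,j\ge0$ let $w_{m,j}$ be $s^m$ times the $m$th Taylor coefficient of the power $\varphi^j$.
Then $w_{m,0}=\One_{\{m=0\}}$, $w_{m,j}=0$ for $j>m$, and $|w_{m,j}|\le b^j$ by Cauchy's estimate.
The number
\[
a_{m,S}=\sum_{J\subseteq S}w_{m,|J|}\Delta(S,J)
\]
is $s^m$ times the $m$th Taylor coefficient of $f_S\circ\varphi$.
Evaluating the Taylor series at $s$, and using Cauchy's formula on circles whose radii tend to $1$, we get
\begin{equation}\label{eq:hub}
\sum_{m\ge0}a_{m,S}=\rho_S(\om),\qquad\sum_S|a_{m,S}|\le Ms^m.
\end{equation}

For each $m\ge0$ take a layer of left and right vertices as before, and add one \emph{hub} for each $S\in\calS$.
The origin is the left vertex $\emptyset$ of layer $0$.
In layer $m$ send $w_{m,|J|}\Delta(S,J)$ from the left vertex $J$ to the right vertex $S$, and send $a_{m,S}$ from that right vertex to the hub $S$.
The hub $S$ absorbs $\rho_S(\om)$.
The flow is conserved by \eqref{eq:sums} and \eqref{eq:hub}.
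As before, the walk is a procedure, and observations are made only on moves from a left vertex to a right vertex.

Let $t=(\sqrt b-1)/2<1$ and $B=b/t>1$, so that $|w_{m,j}|\le B^mt^j$.
By \eqref{eq:mass},
\begin{equation}\label{eq:layer}
\sum_{S,J}(1+|S|)\,|w_{m,|J|}\Delta(S,J)|\le A_1MB^m,
\end{equation}
where $A_1=\max_{n\ge0}(1+n)b^{-n/2}$.
By Lemma \ref{lem:flow} and \eqref{eq:hub}, the walk a.s.\ makes finitely many moves to or from hubs, and so visits finitely many layers.
By \eqref{eq:layer} it makes finitely many moves in each layer.
Hence it stops a.s., at the hub $S$ with probability $\rho_S(\om)$.

A layer $m\ge1$ is visited with probability at most $Ms^m$.
Applying Markov's inequality to the observations made in layers $0,\dots,N$, we find that $n$ or more observations are made with probability at most
\[
\frac{Ms^{N+1}}{1-s}+\frac{A_1MB^{N+1}}{(B-1)\,n}.
\]
Take for $N$ the largest integer with $B^N\le\sqrt n$.
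Since $s$, $B$, and $A_1$ depend only on $b$, the result follows from Lemma \ref{lem:proc}.
\end{proof}

Both procedures observe only whole sets $S$ for which $\rho_S$ is not identically zero.
They therefore respect any precedence constraints that these sets respect, such as the order of the observations along each arm of a bandit.

\section{Independent Sources and Stopping Problems}\label{sec:problems}

So far the hypotheses were imposed in every state.
When the sources are independent, exceptional states can be ignored.

\begin{theorem}\label{th:indep}
Let each system of sources carry a product probability measure $P$.
Theorems \ref{th:main}, \ref{th:three}, and \ref{th:exp} remain true if every equality between functions of the state, including $\sum_S\rho_S=1$, is read $P$-a.s., and every bound that is assumed or asserted in each state is replaced by the same bound on the expectation under $P$.
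\end{theorem}

\begin{proof}
Draw the reference state $y$ from $P$, independently of $\om$, as part of the initial lottery.
Every $\om^L$ then has distribution $P$.
Since $\calS$ is countable, for almost every $(\om,y)$ the densities of $\rho$ sum to $1$ at $\om$ and at $\om^L$ for all $L\in\calS$.
For these pairs Lemma \ref{lem:delta} holds.
If an instruction of a procedure is undefined, which happens only on a null set, the procedure stops.

The expectation over $(\om,y)$ of the left-hand side in Lemma \ref{lem:hybrid} equals
$\E_P\bigl[\sum_Sg(|S|)(x+z)^{|S|}\rho_S\bigr]$.
Hence \eqref{eq:rec}, \eqref{eq:mass}, the inequality in \eqref{eq:hub}, and \eqref{eq:layer} hold for the expectations of the quantities involved, with $\E_P$ in place of the supremum.
In particular the sums that were required to be finite are finite a.s.
The walks of Section \ref{sec:exp} thus stop with distribution $\rho(\om)$ for almost every $(\om,y)$, and the bounds on the number of observations hold on average.

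In Lemma \ref{lem:ab}, define $\overline D_j(C)$ as the supremum of the expectations of $D_j(C)$.
The induction is unchanged, and by convexity the bound in (b) is preserved when $\pi$ is averaged over $y$.
That bound makes $\rho(\om)$ absolutely continuous w.r.t.\ $\pi(\om)$ for almost every $\om$, and (c) follows by integrating \eqref{eq:Ttail}.
The proof that (d) implies (a) used only expectations under the uniform distribution, which is a product measure.
\end{proof}

A consequence of the equivalence of random stopping times is that the value of a stopping problem does not depend on the notion used.
We now determine what remains of this conclusion.

A \emph{stopping problem with recall} consists of a system of sources, a product measure $P$, and an adapted $[0,1]$-valued family $X=(X_S)$ that is nondecreasing in $S$.
Fix a nondecreasing unbounded cost function $K\colon\{0,1,\dots\}\to[0,\infty)$ with $K(0)=0$.
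At the price $c>0$, a finite random stopping set with densities $\pi$ yields
\[
\E_P\Bigl[\sum_S\pi_S\bigl(X_S-cK(|S|)\bigr)\Bigr].
\]
Let $V_R(c)$, $V_B(c)$, and $V_M(c)$ be the suprema of this payoff over randomized, behavior, and mixed stopping sets.
Then $V_B(c)\le V_M(c)\le V_R(c)$.
The question is whether the advantage of randomized stopping sets can be offset by a reduction of the price that does not depend on the problem.

\begin{theorem}\label{th:value}
The following three conditions on the cost function $K$ are equivalent.
\begin{enumerate}
\item[(a)] $\lim_{n\to\infty}K(n)/n^a=\infty$ for every $a\in\N$.
\item[(b)] For all $c,\ep>0$ there is $c'>0$ such that $V_B(c')\ge V_R(c)-\ep$ in every stopping problem with recall.
\item[(c)] For all $c,\ep>0$ there is $c'>0$ such that $V_M(c')\ge V_R(c)-\ep$ in every stopping problem with recall.
\end{enumerate}
\end{theorem}

\begin{proof}
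Assume (a).
Stopping at once yields a nonnegative payoff, so in computing $V_R(c)$ we need consider only those $\rho$ with $\E_P[\sum_SK(|S|)\rho_S]\le1/c$.
On average such a $\rho$ has tail $\tau(n)=\min\{1,1/(cK(n))\}$, which decays faster than every power.
By Theorem \ref{th:indep} it is generated a.s.\ by a behavior stopping set that has tail $\tau'$ on average, where $\tau'$ depends only on $c$ and $K$.
Interrupt the latter after $\ell$ observations.
Since $X$ is nondecreasing, the resulting payoff at the price $c'$ is at least
\[
\E_P\Bigl[\sum_S\rho_SX_S\Bigr]-\tau'(\ell)-c'K(\ell).
\]
Choosing $\ell$ large and then $c'$ small gives (b).
Condition (b) implies (c) because $V_M\ge V_B$.

Suppose that (a) fails.
Then for some $a\in\N$ we have $K(n)\le n^a$ for infinitely many $n$.
For such $n$ consider the problem of Proposition \ref{prop:example}, and set $c=1/(4K(k)+4)$.
Under $\rho^*$ the expectation of $K(|S|)$ is at most $K(k)+1$, so that $V_R(c)\ge3/4-n^{-a}$.
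Given $c'>0$, choose $\ell$ with $c'K(\ell)\ge1$.
Sets of size larger than $\ell$ yield a nonpositive payoff, and therefore $V_M(c')\le\ell^{2k}/n$.
Letting $n\to\infty$ shows that (c) fails for $\ep=1/2$.
\end{proof}

In particular, with linear costs no uniform reduction of the price lets mixed or behavior stopping sets match the value of randomized ones.

\end{document}
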